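# How Many Powers Can a Cointegrating Polynomial Regression Carry? A Sharp $T^{1/4}$ Threshold for GLS Equivalence and Fully Modified Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cointegrating polynomial regression of fixed degree, modelling serial correlation by GLS brings no first-order gain, and fully modified estimators deliver chi-square inference. We ask how large the degree $s$ may be before these properties fail. For Gaussian short-memory innovations, the threshold is $T^{1/4}$. Below it, the worst-case efficiency loss of least squares under serial correlation has exact order $s^4/T$, and we identify its leading term. The loss vanishes for all degrees up to $s$ if and only if $s^4/T\to0$. Under the same condition, feasible FM-SOLS, FM-SUR and FM-GLS give valid Wald tests for any number of linear restrictions, and the condition cannot be weakened. The threshold arises from the few dates at which the regressor is close to its sample extremes.

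**JEL Classification:** C12, C13, C14, C32

**Keywords:** Cointegrating Polynomial Regression, Fully Modified Estimation, Generalized Least Squares, Leverage, Sieve Estimation

## 1 Introduction

Powers of an integrated regressor are a standard way to describe a curved long-run relation, with the environmental Kuznets curve as the leading example. Lin and Reuvers (2019) develop generalized least squares (GLS) for systems of such regressions. They find that GLS has the same limit as a weighted least squares estimator that ignores serial correlation. Their explanation is that a linear filter acts on a power of an integrated series essentially as multiplication by a constant. They also liken the model to a polynomial sieve. These two observations pull against each other, because a polynomial of high degree can reproduce any $T$ numbers. For how many powers does the theory remain true?

Three strands of literature bear on this question. The first establishes the asymptotic efficiency of least squares for polynomial trends (Grenander and Rosenblatt, 1957) and integrated regressors (Krämer, 1986; Phillips and Park, 1988). The second extends the fully modified (FM) method of Phillips and Hansen (1990) to polynomial regressions (Wagner and Hong, 2016; Wagner et al., 2020; Lin and Reuvers, 2019; Stypka et al., 2025). Both strands hold the degree fixed. The third lets the number of terms grow. With integrated regressors, Dong et al. (2016, 2021) give sufficient rates for Hermite expansions whose basis or weight localizes the fit. For evenly spread designs, polynomial fitting is stable up to degrees of roughly $\sqrt T$ (Coppersmith and Rivlin, 1992; Cohen et al., 2013). We know of no earlier threshold for GLS equivalence or FM inference with a growing degree.

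This paper makes three contributions. First, we prove a sharp Markov-type inequality for polynomials sampled along an integrated path, and show that the largest leverage has exact order $s^4/T$. Second, we derive the leading term of the efficiency loss of least squares and deduce a necessary and sufficient condition for it to vanish. Third, we prove that the three existing FM estimators remain valid whenever $s^4/T\to0$, with endogenous regressors and estimated nuisance parameters. An example shows that this rate cannot be improved.

The exponent has a simple explanation. The regressor covers a range of length about $\sqrt T$. Near the ends of this range, polynomials of degree $s$ resolve distances of order $\ell=\sqrt T/s^2$. A random walk spends about $\ell^2$ periods within distance $\ell$ of its maximum. The fit there thus rests on about $T/s^4$ observations, and long-run approximations require this number to diverge.

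Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. The Appendices contain all proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathcal F}$ for the Frobenius norm, $\top$ for transposition, and primes for derivatives. The real polynomials of degree at most $s$ form $\mathcal P_s$. Constants $C$ may change between occurrences. The relation $X_T\asymp_p c_T$ means that $X_T/c_T$ and $c_T/X_T$ are both $O_p(1)$, and $\tilde O_p$ is $O_p$ up to a power of $\log T$.

## 2 The Model

Consider the $n$ seemingly unrelated regressions
$$y_t=Z_t^\top\beta+u_t,\qquad t=1,\dots,T,$$
where $Z_t$ is block diagonal with $i$th block $[1,t,\dots,t^d,x_{it},\dots,x_{it}^s]^\top$. Here $x_0=0$, $\Delta x_t=v_t$, and the stationary processes $u_t$ and $v_t$ satisfy
$$\mathcal A(L)u_t=\eta_t,\qquad \mathcal D(L)v_t=\varepsilon_t .$$
We fix $n$ and $d$, and let $s=s_T\le T-d-1$. In stacked form, $y=Z\beta+u$ and $\Sigma_u=\mathbb E(uu^\top)$.

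The column space $\mathcal Z$ of $Z$ consists of the vectors $z$ with entries
$$z_{it}=\tau_i(t/T)+p_i(x_{it}),\qquad \tau_i\in\mathcal P_d,\quad \tau_i(0)=0,\quad p_i\in\mathcal P_s .$$
Let $\mathcal Z_i\subset\mathbb R^T$ be the corresponding space for equation $i$. Its largest leverage and its *Markov ratio* are
$$H_i=\max_t\sup_{z\in\mathcal Z_i}\frac{z_t^2}{\|z\|^2},\qquad \mu_i=\sup_{z\in\mathcal Z_i}\frac{\sum_t p_i'(x_{it})^2}{\|z\|^2}.$$

Put $\Gamma(h)=\mathbb E(u_tu_{t-h}^\top)$ and $f(\lambda)=\sum_h\Gamma(h)e^{-\mathrm ih\lambda}$, and define $f_{v_i}$ likewise for $v_{it}$. Let $\Omega$ be the long-run covariance matrix of $(u_t,v_t)$, so that $\Omega_{uu}=f(0)$. Set $\Omega_{u.v}=\Omega_{uu}-\Omega_{uv}\Omega_{vv}^{-1}\Omega_{vu}$ and $\bar\Omega=I_T\otimes\Omega_{uu}$. The one-sided version $\Delta$ of $\Omega$ has blocks such as $\Delta_{vu}=\sum_{h\ge0}\mathbb E(v_tu_{t+h}^\top)$.

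We compare GLS with least squares weighted by $\bar\Omega^{-1}$, which is OLS when $n=1$. Define
$$\Phi_{GLS}=(Z^\top\Sigma_u^{-1}Z)^{-1},\qquad \Phi_{LS}=(Z^\top\bar\Omega^{-1}Z)^{-1}Z^\top\bar\Omega^{-1}\Sigma_u\bar\Omega^{-1}Z\,(Z^\top\bar\Omega^{-1}Z)^{-1}.$$
Under exogeneity, these are the exact conditional covariance matrices of the two estimators. The worst-case *efficiency loss* at degree $s$ is
$$\mathcal E_T(s)=\sup_{c\ne0}\Big(1-\frac{c^\top\Phi_{GLS}\,c}{c^\top\Phi_{LS}\,c}\Big).$$

**Example 1.** Let $n=1$ and $u_t=\rho u_{t-1}+\eta_t$. The GLS filter maps $p(x_t)$ to $(1-\rho)p(x_t)+\rho\{p(x_t)-p(x_{t-1})\}$. The first term stays in $\mathcal Z$, and the second is approximately $\rho\,p'(x_t)v_t$. The Markov ratio measures how large the second term can be relative to the first.

## 3 Asymptotic Theory

We study in turn (1) the design, (2) the efficiency loss, and (3) FM inference.

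**Assumption 1 (Innovations).**

(a) The vectors $\zeta_t=[\eta_t^\top,\varepsilon_t^\top]^\top$ are i.i.d. centred Gaussian, with a positive definite covariance matrix whose blocks are $\Sigma_{\eta\eta},\Sigma_{\eta\varepsilon},\Sigma_{\varepsilon\eta},\Sigma_{\varepsilon\varepsilon}$.

(b) $\mathcal A(0)=\mathcal D(0)=I_n$, and both functions are analytic with nonzero determinant on a disc of radius greater than one.

**Assumption 2 (Degree).** $s\to\infty$ and $s^4/T\to0$.

Assumption 1 allows endogeneity, cross-sectional dependence and VARMA dynamics. It is stronger than the moment and summability conditions used in the fixed-degree theory.

### 3.1 Leverage and the Markov Ratio

**Theorem 1 (Markov Inequality along an Integrated Path).** *Under Assumptions 1 and 2, $\mu_i\asymp_p s^4/T$ and $H_i\asymp_p s^4/T$ for every $i$.*

The average leverage is $(s+d+1)/T$. The largest leverage therefore exceeds the average by a factor of order $s^3$.

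### 3.2 Least Squares versus GLS

Define
$$\kappa_i=\frac1{2\pi}\int_{-\pi}^{\pi}\Big[\Omega_{uu}^{-1}\{f(\lambda)-\Omega_{uu}\}f(\lambda)^{-1}\{f(\lambda)-\Omega_{uu}\}\Omega_{uu}^{-1}\Big]_{ii}\frac{f_{v_i}(\lambda)}{|1-e^{\mathrm i\lambda}|^2}\,d\lambda .$$
These constants are nonnegative. They all vanish if and only if $u_t$ is white noise.

**Theorem 2 (Efficiency Loss of Least Squares).** *Let Assumption 1 hold.*

*(a) Under Assumption 2, $\max_{j\le s}\mathcal E_T(j)=O_p(s^4/T)$ and*
$$\mathcal E_T(s)=\sup_{z\in\mathcal Z}\frac{\sum_{i}\kappa_i\sum_{t}p_i'(x_{it})^2}{z^\top\bar\Omega^{-1}z}+o_p(s^4/T).\tag{3.1}$$

*(b) Suppose that $u_t$ is not white noise. Under Assumption 2, $\mathcal E_T(s)\asymp_p s^4/T$. For an arbitrary sequence of degrees,*
$$\max_{j\le s}\mathcal E_T(j)\to_p0\quad\text{if and only if}\quad s^4/T\to0 .$$

The maximum in (b) cannot simply be dropped, because the two estimators coincide again in the saturated design $s=T-d-1$.

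**Example 2.** In Example 1, let $v_t$ be white noise with unit variance. Then (3.1) reads
$$\mathcal E_T(s)=\Big\{\frac{2\rho^2}{(1+\rho)(1-\rho)^2}+o_p(1)\Big\}\mu_1 .$$
The ratio $\mu_1$ is a generalized eigenvalue that can be computed from the regressors. The constant is about $2.8$ at $\rho=0.6$ and $17.8$ at $\rho=0.8$.

### 3.3 Fully Modified Inference

The estimators of Wagner et al. (2020) and Lin and Reuvers (2019) share the form
$$\hat\beta^+=(Z^\top\hat WZ)^{-1}\Big[Z^\top\hat Wy-Z^\top\big(I_T\otimes\hat\Lambda\hat\Omega_{uv}\hat\Omega_{vv}^{-1}\big)v-\hat{\mathcal B}\Big].$$
The $i$th block of $\hat{\mathcal B}$ is $\hat\Upsilon_{ii}\,[0_{d+1}^\top,T,2\sum_tx_{it},\dots,s\sum_tx_{it}^{s-1}]^\top$. With $\Delta_{vu}^+=\Delta_{vu}-\Delta_{vv}\Omega_{vv}^{-1}\Omega_{vu}$ and $\bar\Lambda=I_T\otimes\Lambda$, the population quantities are as follows.

| Estimator | $\Lambda$ | $W$ | $\Upsilon$ |
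|---|---|---|---|
| FM-SOLS | $I_n$ | $\bar\Lambda$ | $\Delta_{vu}^+$ |
| FM-SUR | $\Omega_{u.v}^{-1}$ | $\bar\Lambda$ | $\Delta_{vu}^+\Lambda$ |
| FM-GLS | $\Omega_{uu}^{-1}$ | $\Sigma_u^{-1}$ | $\Sigma_{\varepsilon\eta}\Sigma_{\eta\eta}^{-1}-\Delta_{vv}\Omega_{vv}^{-1}\Omega_{vu}\Lambda$ |

We estimate them with the banded inverse autocovariance matrix (BIAM) of Lin and Reuvers (2019), using $q=\lfloor\log^2T\rfloor$. The BIAM of a series is $\hat{\mathcal M}^\top\hat{\mathcal S}^{-1}\hat{\mathcal M}$. Block row $t$ of $\hat{\mathcal M}$ forms the prediction error of a least squares VAR of order $\min(t-1,q)$, and the block diagonal $\hat{\mathcal S}$ holds the matching residual covariances.

The BIAM of the OLS residuals $\hat u_t$ estimates $\Sigma_u^{-1}$. The VAR($q$) fitted to $(\hat u_t,v_t)$ supplies estimates of $\Omega$ and of the innovation covariances. Finally, $\hat\Delta$ sums the last $q$ blocks in the last block column of the inverted BIAM of $(\hat u_t,v_t)$.

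Our benchmark uses $\omega_t=\mathcal A(1)^{-1}\eta_t-\Omega_{uv}\Omega_{vv}^{-1}\mathcal D(1)^{-1}\varepsilon_t$. These vectors are i.i.d. $N(0,\Omega_{u.v})$ and independent of the regressors. Hence $\beta^\circ=\beta+(Z^\top\bar\Lambda Z)^{-1}Z^\top\bar\Lambda\omega$ is conditionally $N(\beta,\Phi)$, where
$$\Phi=(Z^\top\bar\Lambda Z)^{-1}Z^\top(I_T\otimes\Lambda\Omega_{u.v}\Lambda)Z\,(Z^\top\bar\Lambda Z)^{-1}.$$
Let $\hat\Phi$ be the plug-in estimator. For a matrix $\Psi$ of full row rank $m$, the Wald statistic at the true value is
$$\mathcal W=(\hat\beta^+-\beta)^\top\Psi^\top(\Psi\hat\Phi\Psi^\top)^{-1}\Psi(\hat\beta^+-\beta).$$

**Theorem 3 (Validity below the Threshold).** *Under Assumptions 1 and 2, each of the three estimators satisfies $\|Z(\hat\beta^+-\beta^\circ)\|\to_p0$. Moreover,*
$$\sup_c\big|\mathbb P(\mathcal W\le c)-\mathbb P(\chi_m^2\le c)\big|\to0$$
*for every sequence $m=m_T$ and every sequence of matrices $\Psi$, which may depend on the regressors.*

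**Theorem 4 (Failure from the Threshold Onwards).** *Let Assumption 1 hold with $n=1$, and let $u_t$ be an AR(1) process with coefficient $\rho\neq0$, independent of $\{v_t\}$. Use the true nuisance parameters, and let $\Psi\beta$ be the regression function at the date where $x_t$ is largest. Suppose that $\liminf s^4/T>0$, and let $c_\alpha$ be the upper $\alpha$-quantile of $\chi^2_1$, $0<\alpha<1$.*

*(a) If $\rho<0$, then $\liminf\mathbb P(\mathcal W>c_\alpha)>\alpha$ for FM-SOLS and FM-SUR.*

*(b) If $\rho>0$, then $\limsup\mathbb P(\mathcal W>c_\alpha)<\alpha$ for all three estimators.*

**Remark 1.** Theorem 3 tolerates a specification error of Euclidean norm $o_p(1)$. Such an error changes the residual sample moments by $o_p(T^{-1/2})$ and the normalized scores by $o_p(1)$. For a regression function $g(x_{it}/\sqrt T)$ with $g\in C^3(\mathbb R)$, Jackson's theorem bounds the approximation error by $O_p(\sqrt T s^{-3})$ in this norm. The model can thus be used as a sieve whenever $T^{1/6}\ll s\ll T^{1/4}$.

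## 4 Conclusion

GLS equivalence and FM inference extend to degrees $o(T^{1/4})$, and this range is sharp. The observable quantities $H_i$ and $\mu_i$ indicate how close a design is to the boundary. The threshold concerns the worst linear functional, and functionals at interior points of the range may tolerate larger degrees. That question remains open, as do the extensions to non-Gaussian innovations and regressors with drift.

## Appendix A: Proofs of Main Theorems

Assumptions 1 and 2 are in force unless stated otherwise. Sums over $t$ run from $1$ to $T$ by default, and stochastic bounds are uniform over the polynomials involved.

A *linear process* is a two-sided moving average of $\zeta_t$ with geometrically decaying coefficients. A stationary function $Y_t$ of the innovations is *short-range* if it has all moments and every $L^a$ norm of $Y_t-\mathbb E(Y_t\mid\zeta_{t-h+1},\dots,\zeta_{t+h})$ decays faster than any power of $h$. This class contains linear processes and is closed under sums, products and absolute values. By truncation, it also contains sums such as $\sum_h\|\Gamma(h)\|\,|x_{t-h}-x_t|^a$. We call $Y_t$ *even* if it is unchanged when all innovations change sign.

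Fix an equation and drop the index $i$. The Beveridge–Nelson decomposition gives $x_t=x^*+S_t+w_t$. Here $w_t$ is a linear process, $S_0=0$, and the increments $e_t=\Delta S_t$ are linear in $\varepsilon_t$. Since $\mathcal P_s$ is invariant under affine changes of variable, we take $x^*=0$ and $e_t\sim N(0,1)$. Put
$$\ell=\frac{\sqrt T}{s^2}\to\infty,\qquad \bar S=\max_{0\le t\le T}S_t,\qquad \underline S=\min_{0\le t\le T}S_t,\qquad R=\bar S-\underline S\asymp_p\sqrt T .$$

Let $I_k=[\ell(k-1)^2,\ell k^2)$ for $k\ge1$. For $y\in J=[\underline S-\ell,\bar S+\ell]$, let $\delta(y)=\max\{0,\min(\bar S-y,y-\underline S)\}$. Define $k(y)$ by $\delta(y)\in I_{k(y)}$, and write $k_t=k(S_t)$. Then $\max_yk(y)=O_p(s)$ and, once $\ell\ge1$,
$$k(y)\le k(\tilde y)\,(3+|y-\tilde y|).\tag{A.1}$$

Let $a_k(p)$ be the supremum of $|p|$ over the complex numbers within distance $2\ell k$ of
$$\{\bar S-y,\ \underline S+y:\ y\in I_k,\ y\le2R/3\},$$
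with $a_k(p)=0$ if this set is empty. Define $N(p)^2=\ell^2\sum_kk^{5/2}a_k(p)^2$. Cauchy's estimate gives
$$|p^{(j)}(y)|\le j!\,a_k(p)(\ell k)^{-j}\le j!\,N(p)\,\ell^{-1-j}k^{-5/4-j}.\tag{A.2}$$
This holds with $k=k(y)$ if $y\in J$, and with $k=k_t$ if $|y-S_t|\le\ell k_t$.

The next two lemmas are proved in Appendix B.

**Lemma 1.** *Let $Y_t$ be short-range, and let $p,\tilde p\in\mathcal P_s$ satisfy $N(p),N(\tilde p)\le1$.*

*(a) $\sum_tk_t^{-\gamma}|Y_t|=O_p(\ell^2)$ for $\gamma>4$. The counts $n_k=\#\{t:k_t=k\}$ satisfy $\sum_kk^{-9/2}n_k^2=O_p(\ell^4s^{5/2})$.*

*(b) If $\mathbb EY_t=0$, then $\sum_tg(S_t)Y_t=O_p(\ell^{-2})$ for $g\in\{p'',\ p'\tilde p,\ \ell(p')^2\}$.*

*(c) If $\mathbb EY_t=0$ and $Y_t$ is even, then $\sum_tp'(S_t)Y_t=O_p(\ell^{-1})$.*

**Lemma 2.** *For $z_t=\tau(t/T)+p(x_t)$, we have $\sqrt T\max_{[0,1]}|\tau|+N(p)\le O_p(1)\|z\|$.*

Applying Lemma 1(a) to $|Y_t|^5$ with $\gamma=5$ yields
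$$\max_t|Y_t|/(\ell k_t)\to_p0 .\tag{A.3}$$
With probability tending to one, all of $x_1,\dots,x_T$ therefore lie in $J$, and $x_t$, $x_{t+1}$, $S_{t-1}$ lie within $\ell k_t$ of $S_t$.

From now on $\|z\|=1$, and $z_t=0$ outside $1,\dots,T$. Lemmas 1(a) and 2, together with (A.2), give
$$|z_t|\le O_p(1)\big(T^{-1/2}+\ell^{-1}k_t^{-5/4}\big)\quad\text{uniformly in }t,\tag{A.4}$$
$$\sum_t\sup_zp'(x_t)^2+\sum_{t\in\mathbb Z}\sup_z(z_{t+1}-z_t)^2=O_p(\ell^{-2}).\tag{A.5}$$
Similarly, replacing $x_t$ by $S_t$ changes the vector $(p^{(j)}(x_t))_t$ by $O_p(\ell^{-1-j})$ in norm, for $j=0,1$.

**Lemma 3.** *Let $\xi_t=\sum_jc_j^\top\zeta_{t-j}$ be a scalar linear process, and put $c=\sum_jc_j$.*

*(a) If $c^\top\zeta_t$ is uncorrelated with $\varepsilon_t$, then*
$$\sum_tz_t\xi_t=\sum_tz_tc^\top\zeta_t+\Big(\sum_{h\ge0}\mathbb Ev_t\xi_{t+h}\Big)\sum_tp'(x_t)+O_p(\ell^{-1}).$$

*(b) For any $c$, both $\sum_t|p'(x_t)|$ and $\max_{|h|\le q}|\sum_tz_t\xi_{t-h}|$ are $\tilde O_p(s^{5/4})$.*

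*Proof.* **(a)** Write $\xi_t=c^\top\zeta_t+\tilde\xi_{t-1}-\tilde\xi_t$ with $\tilde\xi_t$ a linear process. Summation by parts gives
$$\sum_tz_t\xi_t=\sum_tz_tc^\top\zeta_t+\sum_{t=0}^T(z_{t+1}-z_t)\tilde\xi_t .\tag{A.6}$$
In the last sum, the two end terms and the trend part are $O_p(\ell^{-1})$. By telescoping, the coefficient in the statement equals $\upsilon=\mathbb Ev_{t+1}\tilde\xi_t$. A Taylor expansion at $S_t$ shows that $\{p(x_{t+1})-p(x_t)\}\tilde\xi_t-\upsilon p'(x_t)$ equals
$$p'(S_t)(v_{t+1}\tilde\xi_t-\upsilon)+p''(S_t)\big\{(w_tv_{t+1}+v_{t+1}^2/2)\tilde\xi_t-\upsilon w_t\big\},$$
up to a remainder bounded by $N(p)\ell^{-4}k_t^{-17/4}|Y_t|$ with $Y_t$ short-range. The first bracket is even and centred. The second is odd, hence centred. Parts (c), (b) and (a) of Lemma 1 bound the three sums.

**(b)** By Cauchy–Schwarz and Lemma 1(a),
$$\sum_k\frac{a_k(p)n_k}{\ell k}\le\ell^{-2}N(p)\Big(\sum_kk^{-9/2}n_k^2\Big)^{1/2}=O_p(s^{5/4}).$$
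Sample maxima of linear processes are $\tilde O_p(1)$. Thus (A.2) shows that
$$\sum_t|p'(x_t)|,\quad\sum_t|z_{t+1}-z_t|,\quad\sum_t|p(x_t)-p(S_t)|,\quad\Big|\sum_tp(S_t)e_t-\int_0^{S_T}p\,\Big|$$
are all $\tilde O_p(s^{5/4})$. The integral is at most $4\ell\sum_kka_k(p)=O_p(s^{3/4})$ in absolute value.

The part of $\zeta_t$ orthogonal to $e_t$ is independent of $\{S_t\}$. The vectors $(p(S_t))_t$ lie in a space of dimension $s+1$ determined by $\{S_t\}$, so this part contributes $O_p(\sqrt s)$. The trend contributes $O_p(1)$. Hence $\sum_tz_t\zeta_t=\tilde O_p(s^{5/4})$. Finally, apply (A.6) to $\xi_{t-h}$, for which $\tilde\xi_t$ changes by a sum of at most $q$ values of $\xi$. ∎

**Proof of Theorem 1.** Since $\ell^{-2}=s^4/T$, the upper bounds are (A.4) and (A.5).

For the lower bounds, let $\bar x$ and $R_x\asymp_p\sqrt T$ be the maximum and the range of $x_1,\dots,x_T$. With $j=\lfloor s/2\rfloor$, define $p\in\mathcal P_s$ through the squared Fejér kernel:
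$$p(\bar x-R_x\sin^2\phi)=\Big(\frac{\sin j\phi}{j\sin\phi}\Big)^4 .$$
Then
$$p(\bar x)=1,\qquad p'(\bar x)=\frac{2(j^2-1)}{3R_x}\asymp_p\ell^{-1},\qquad 0\le p(x_t)\le\min\Big\{1,\frac{R_x^2}{j^4(\bar x-x_t)^2}\Big\}.$$
With probability tending to one, $\bar S>0$ and $|w_t|\le\ell k_t/8$ for all $t$. On this event, $\bar x-x_t\ge\ell k_t^2/8$ whenever $k_t\ge2$. Lemma 1(a) with $\gamma=8$ gives $\sum_tp(x_t)^2=O_p(\ell^2)$. The leverage at $\bar x$ is therefore of order at least $\ell^{-2}$.

Since $p'\in\mathcal P_s$, we also have $\sum_tp'(x_t)^2\ge p'(\bar x)^2/H$. The right side is bounded away from zero in probability. Dividing by $\sum_tp(x_t)^2$ gives the lower bound for $\mu$. ∎

**Proof of Theorem 2.** **(a)** Given $c$, put $z=Z(Z^\top\bar\Omega^{-1}Z)^{-1}c$ and $r=\Sigma_u\bar\Omega^{-1}z-z$. In the inner product defined by $\Sigma_u^{-1}$, the vector $z+r$ has squared length $c^\top\Phi_{LS}c$. Its projection on $\mathcal Z$ has squared length $c^\top\Phi_{GLS}c$. This gives a quantitative form of the invariance criterion of Kruskal (1968):
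$$\mathcal E_T(s)=\sup_{z\in\mathcal Z,\,\|z\|=1}\ \frac{\min_{\tilde z\in\mathcal Z}(r-\tilde z)^\top\Sigma_u^{-1}(r-\tilde z)}{z^\top\bar\Omega^{-1}(z+r)} .\tag{A.7}$$
The eigenvalues of $\Sigma_u$ are bounded away from zero and infinity. Moreover,
$$r_t=\sum_h\Gamma(h)\Omega_{uu}^{-1}(z_{t-h}-z_t),\qquad\|r\|^2\le C\sum_{t\in\mathbb Z}\|z_{t+1}-z_t\|^2=O_p(\ell^{-2}).\tag{A.8}$$
Since the spaces $\mathcal Z$ are nested in the degree, the first claim follows. We obtain (3.1) in three steps.

*Linearization.* Let $\iota_i$ be the $i$th unit vector, and define the linear processes
$$\xi_{it}=\sum_h\Gamma(h)\Omega_{uu}^{-1}\iota_i(x_{i,t-h}-x_{it}),\qquad\xi_{it}^*=\Big(\sum_h\Gamma(h)L^h\Big)^{-1}\xi_{it}.$$
Parseval's identity gives $\mathbb E(\xi_{it}^\top\xi_{it}^*)=\kappa_i$. Set $r_t^0=\sum_ip_i'(S_{it})\xi_{it}$ and $r_t^*=\sum_ip_i'(S_{it})\xi_{it}^*$.

For $1\le t-h\le T$, (A.1) and (A.2) give, in each equation,
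$$|p(x_{t-h})-p(x_t)-p'(S_t)(x_{t-h}-x_t)|\le CN(p)\ell^{-3}k_t^{-13/4}(3+|x_{t-h}-S_t|+|w_t|)^6 .$$
By Lemma 1(a), these errors contribute $O_p(\ell^{-2})$ to $\|r-r^0\|$. The trend contributes $O_p(T^{-1})$.

Terms with $t-h\notin[1,T]$ have weights that decay geometrically in $\min(t,T+1-t)$. In $r^0$ they contribute $O_p(\ell^{-2})$. In $r$ they contribute $o_p(\ell^{-1})$ by (A.4), because $k_t$ and $k_{T+1-t}$ diverge in probability for fixed $t$.

The same argument, applied to $p'(S_{t-h})-p'(S_t)$, gives $\|\Sigma_ur^*-r^0\|=O_p(\ell^{-2})$. Hence
$$\|r-r^0\|+\|\Sigma_u^{-1}r-r^*\|=o_p(\ell^{-1}).\tag{A.9}$$

*Separation of the equations.* For $i\ne j$, the pair $(S_{it},S_{jt})$ rescales to a nondegenerate planar Brownian motion. Its convex hull has a $C^1$ boundary almost surely (Cranston et al., 1989). The two coordinates therefore do not attain extremes at the same time, and the continuous mapping theorem gives $\min_t\max(k_{it},k_{jt})\to_p\infty$.

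Let $\tilde z\in\mathcal Z$ be another unit vector. Let $g_t$ be any of $\tilde\tau_i(t/T)$, $\tilde z_{jt}$ or $\ell p_j'(S_{jt})$, with $j\ne i$. Then $\|g\|=O_p(1)$, and $\max\{|g_t|:k_{it}\le k_0\}=o_p(\ell^{-1})$ for fixed $k_0$. It follows that, for short-range $Y_t$,
$$\sum_t|g_t\,p_i'(S_{it})Y_t|=o_p(\ell^{-1}).\tag{A.10}$$
Indeed, dates with $k_{it}\le k_0$ contribute $o_p(\ell^{-1})$ by Lemma 1(a). The others contribute at most $k_0^{-1/8}O_p(\ell^{-1})$, by Cauchy–Schwarz and Lemma 1(a) with $\gamma=17/4$.

*Averaging.* Insert (A.9). Apply (A.10) to the trend and cross-equation terms, and Lemma 1(b) to the remaining terms. This yields
$$\tilde z^\top\Sigma_u^{-1}r=o_p(\ell^{-1}),\qquad r^\top\Sigma_u^{-1}r=\sum_i\kappa_i\sum_tp_i'(x_{it})^2+o_p(\ell^{-2}).$$
The minimization in (A.7) thus changes the numerator by only $o_p(\ell^{-2})$, and (3.1) follows.

**(b)** Some $\kappa_i$ is positive, and the leading term in (3.1) is at least $\kappa_i\mu_i/[\Omega_{uu}^{-1}]_{ii}$. Theorem 1 gives the exact order. Sufficiency of $s^4/T\to0$ follows from (a), applied with degree $\max(s,\lfloor\log T\rfloor)$.

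For necessity, suppose that the maximum tends to zero in probability along a subsequence on which $s^4/T$ is bounded away from zero. It is then $o_p(\epsilon_T)$ for some $\epsilon_T\to0$ with $\epsilon_T\ge T^{-1/2}$. The degree $j=\lfloor(\epsilon_TT)^{1/4}\rfloor$ satisfies Assumption 2 and is eventually at most $s$. Thus $\mathcal E_T(j)\asymp_p\epsilon_T$, a contradiction. ∎

**Proof of Theorem 3.** *Nuisance parameters.* By Lemma 3(b), the vector $\hat u-u\in\mathcal Z$ has norm $\tilde O_p(s^{5/4})$. A second application shows that replacing $u$ by $\hat u$ changes all sample moments in the VAR regressions by $\tilde O_p(s^{5/2}/T)$. The moments based on $u$ are within $\tilde O_p(T^{-1/2})$ of their expectations. Both errors are $\tilde O_p(T^{-3/8})$.

The normal equations have dimension $O(q)$, and their population eigenvalues are bounded away from zero. All fitted coefficients and residual covariances therefore have error $\tilde O_p(T^{-3/8})$.

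Baxter's inequality bounds the summed differences between the order-$j$ and infinite-order predictor coefficients by a constant times the tail sum of the latter (Hannan and Deistler, 2012, Theorem 6.6.12). For $j\ge q$, this is smaller than any power of $1/T$, so population truncation errors are negligible. Because the BIAM factors have bandwidth $O(q)$, the errors in $\hat W$, $\hat\Omega$, $\hat\Delta$, $\hat\Lambda$ and $\hat\Upsilon$ are all $\tilde O_p(T^{-3/8})$ in spectral norm.

*The score.* For a unit vector $z\in\mathcal Z$,
$$z^\top\hat WZ(\hat\beta^+-\beta)=z^\top\hat Wu-z^\top(I_T\otimes\hat\Lambda\hat\Omega_{uv}\hat\Omega_{vv}^{-1})v-\sum_i\hat\Upsilon_{ii}\sum_tp_i'(x_{it}).$$
Both $\hat W$ and its banded population version are block Toeplitz outside $O(q)$ rows. By Lemma 3(b), removing the hats on the right costs $\tilde O_p(T^{-3/8}s^{5/4})=\tilde O_p(T^{-1/16})$.

For FM-GLS, let $u_t^*=\mathcal A(L^{-1})^\top\Sigma_{\eta\eta}^{-1}\eta_t$, so that $\sum_h\Gamma(h)u^*_{t-h}=u_t$. The absolute entries of $u-\Sigma_uu^*$ sum to $O_p(1)$. By (A.4) and (A.8), the entries of $\Sigma_u^{-1}z=\bar\Omega^{-1}z-\Sigma_u^{-1}r$ are uniformly $O_p(\ell^{-1})$. Thus $z^\top Wu=z^\top u^*+O_p(\ell^{-1})$. For the other two estimators this holds with $u_t^*=\Lambda u_t$.

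In each case, the linear process $\xi_t=u_t^*-\Lambda\Omega_{uv}\Omega_{vv}^{-1}v_t$ has permanent innovation $\Lambda\omega_t$ and satisfies $\sum_{h\ge0}\mathbb E(v_t\xi_{t+h}^\top)=\Upsilon$. Lemma 3(a) now gives, uniformly in $z$,
$$z^\top\hat WZ(\hat\beta^+-\beta)=z^\top\bar\Lambda\omega+o_p(1).\tag{A.11}$$

*The Gram matrix.* Let the columns of $U$ be an orthonormal basis of $\mathcal Z$, constructed equation by equation from the regressors. The suprema in (A.5) are inside the sums, so (A.8) gives $\|(W-\bar\Lambda)U\|_{\mathcal F}=O_p(\ell^{-1})$.

Write $Z(\beta^\circ-\beta)=U\nu$. Given the regressors, $\nu$ is centred Gaussian with bounded covariance. Therefore
$$\|(\hat W-\bar\Lambda)U\nu\|=O_p(\ell^{-1})+\tilde O_p(T^{-3/8}\sqrt s)=o_p(1).$$
Since $z^\top\bar\Lambda U\nu=z^\top\bar\Lambda\omega$, relation (A.11) also holds with $\beta^\circ$ in place of $\hat\beta^+$. Subtracting the two relations and using $\|(U^\top\hat WU)^{-1}\|=O_p(1)$ proves the first claim.

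*The Wald statistic.* In the coordinates given by $U$, the eigenvalues of $\Phi$ are bounded away from zero and infinity, and $\|\hat\Phi-\Phi\|=\tilde O_p(T^{-3/8})$. Let $\mathcal W^\circ\sim\chi_m^2$ be the statistic built from $(\beta^\circ,\Phi)$. Uniformly in $\Psi$,
$$|\sqrt{\mathcal W}-\sqrt{\mathcal W^\circ}|\le O_p(1)\|Z(\hat\beta^+-\beta^\circ)\|+\tilde O_p(T^{-3/8})\|\nu\|=o_p(1).$$
The density of $\sqrt{\mathcal W^\circ}$ is bounded uniformly in $m$, which proves the second claim. ∎

**Proof of Theorem 4.** Let $H^\dagger$ be the leverage at the date $t^\dagger$ of the largest $x_t$. It is nondecreasing in $s$, and the proof of Theorem 1 shows that $H^\dagger\asymp_ps^4/T$ under Assumption 2.

Under the present condition, $H^\dagger$ is therefore bounded away from zero in probability. Otherwise, along a subsequence, $H^\dagger\le\epsilon_T^2$ would have nonvanishing probability for some $\epsilon_T\to0$ with $\epsilon_T\ge T^{-1/2}$. Comparison with degree $\lfloor(\epsilon_TT)^{1/4}\rfloor$ excludes this.

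All FM corrections vanish here, so FM-SOLS and FM-SUR equal OLS. Let $z$ be column $t^\dagger$ of the hat matrix, normalized to unit length. Then $z_{t^\dagger}^2=H^\dagger$. Given the regressors, $\mathcal W\sim\sigma_T^2\chi_1^2$ with $\sigma_T^2=z^\top\Sigma_uz/f(0)$. We have
$$1-\frac{f(\lambda)}{f(0)}=\frac{\rho|1-e^{\mathrm i\lambda}|^2}{|1-\rho e^{\mathrm i\lambda}|^2},\qquad 2z_{t^\dagger}^2\le\sum_{t\in\mathbb Z}|z_{t+1}^2-z_t^2|\le2\Big(\sum_{t\in\mathbb Z}(z_{t+1}-z_t)^2\Big)^{1/2}.$$
Parseval's identity gives $(1-\sigma_T^2)/\rho\ge(H^\dagger)^2/4$, which proves both claims for OLS. FM-GLS equals GLS and uses the same $\Phi$. Its conditional variance is no larger by the Gauss–Markov theorem, so (b) holds for it too. ∎

## Appendix B: Additional Proofs

**Proof of Lemma 1.** The index $k_t$ depends on the whole path, so martingale bounds do not apply directly. We use the classical decomposition of the path at its maximum. The minimum is treated symmetrically.

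*Change of measure.* Let $G_t=\bar S-S_t$, and let $\theta$ be the date of the maximum. Let $V(y)$ be the expected number of ladder heights of the Gaussian walk in $[0,y]$, counting zero, and put $V(y)=0$ for $y<0$. On $[0,\infty)$, this function is nondecreasing and subadditive, and
$$V(0)=1,\qquad V(y)\asymp1+y,\qquad\mathbb EV(y+e_1)=V(y)$$
(Feller, 1971, Chapter XII; Bertoin and Doney, 1994).

Define $d\mathbb Q/d\mathbb P=V(G_0)V(G_T)/(T+1)$. Under $\mathbb Q$, the date $\theta$ is uniform on $\{0,\dots,T\}$. Given $\theta$, the arms $(G_{\theta+j})_j$ and $(G_{\theta-j})_j$ are independent Markov chains with kernel $V(\tilde y)\mathbb P(y+e_1\in d\tilde y)/V(y)$. Under $\mathbb P$, both $G_0/\sqrt T$ and $G_T/\sqrt T$ have positive weak limits. Any stochastic bound under $\mathbb Q$ therefore holds under $\mathbb P$.

A walk started at $y\ge0$ and killed below zero visits any unit interval at most $CV(y)$ times on average. To see this, split each path at its minimum. The first piece has total renewal mass $V(y)$, and by duality the second has occupation measure $dV$. From any starting point, each arm thus visits $[a,a+1]$ at most $C(1+a)$ times on average. By the Markov property, the second moment of a nonnegative additive functional is at most twice the square of its largest first moment. Hence
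$$\mathbb E_{\mathbb Q}\Big(\sum_t1\{G_t\in I_k\}\Big)^2\le C\ell^4k^6,\qquad\mathbb E_{\mathbb Q}\Big(\sum_t\frac{1\{G_t\in I_k\}}{1+G_t}\Big)^2\le C\ell^2k^2.\tag{B.1}$$
Only $O_p(s)$ indices occur, so the claim about $n_k$ follows.

*Blocks.* Suppose first that $Y_t$ is a function of $\zeta_{t-h+1},\dots,\zeta_{t+h}$. Write $C_Y$ for any bound of the form $Ch^C\|Y_t\|_{L^8}$. Let $\varsigma_t$ be the sum of $|e_j|$ over this block, and let $t^*$ be the point of $[t-h,t+h]$ nearest to $\theta$. Then $|G_t-G_{t^*}|\le\varsigma_t$. Define $k_t^*$ by $G_{t^*}\in I_{k_t^*}$.

Condition on $\theta$ and on the innovations between $\theta$ and $t^*$. The $\mathbb Q$-density $\varrho_t$ of the block, relative to its unconditional Gaussian law, satisfies
$$|\varrho_t-1|\le C(1+\varsigma_t)^2/(1+G_{t^*}).\tag{B.2}$$
Indeed, within one arm, $\varrho_t$ is a ratio of two values of $V$, and subadditivity applies. The exception is a block in which the walk crosses zero, where $\varrho_t=0$ and $\varsigma_t>G_{t^*}$. For a block straddling $\theta$, we have $G_{t^*}=0$ and $\varrho_t\le V(\varsigma_t)^2$.

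By (B.1), (B.2) and Hölder's inequality, for $\gamma>4$ and any fixed $a$,
$$\mathbb E_{\mathbb Q}\sum_t(k_t^*)^{-\gamma}(3+\varsigma_t)^a|Y_t|\le C_Y\ell^2 .\tag{B.3}$$

If $\mathbb EY_t=0$, put $X(I)=\sum_t1\{G_{t^*}\in I\}Y_t$ for $I\subset I_k$. Split the dates on each arm into residue classes modulo $2h$. Each class gives a martingale with second moment at most $C_Y^2\ell^2k^3$, plus a compensator. By (B.2), the compensator is at most $C_Y\sum_t1\{G_t\in I_k\}/(1+G_t)$ in absolute value. The dates with $|t-\theta|<h$ contribute a second moment of at most $C_Y^2$. Thus $\mathbb E_{\mathbb Q}X(I)^2\le C_Y^2\ell^2k^3$.

Define $X_k=|X(I_k)|+|I_k|^{-1}\int_{I_k}|X(I_k\cap[y,\infty))|\,dy$. The fundamental theorem of calculus gives, pathwise and for every $C^1$ function $\varphi$,
$$\Big|\sum_t\varphi(G_{t^*})Y_t\Big|\le\sum_kX_k\sup_{I_k}\big(|\varphi|+|I_k||\varphi'|\big),\qquad\mathbb E_{\mathbb Q}X_k^2\le C_Y^2\ell^2k^3.\tag{B.4}$$

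A general short-range sequence equals $\mathbb EY_t+\sum_{h\ge1}Y_t^{(h)}$, where $Y_t^{(h)}$ is the difference of successive block conditional expectations. These terms are centred, and they are even if $Y_t$ is even. Their constants $C_{Y^{(h)}}$ are summable. It therefore suffices to give, for block variables, bounds whose $\mathbb Q$-means are $C_Y$ times the claimed rate.

**(a)** The index $k_t$ is the smaller of the indices measured from the top and from the bottom. For the former, use the analogue of (A.1) to pass to $k_t^*$, and apply (B.3).

**(b)** Take a smooth $\chi$ that vanishes below $\underline S+R/3$, equals one above $\underline S+2R/3$, and satisfies $|\chi^{(j)}|\le CR^{-j}$. By symmetry, it is enough to treat $\varphi(y)=(\chi g)(\bar S-y)$. On the event $\ell\le R$, Cauchy's estimate gives $|\varphi^{(j)}|\le C\ell^{-3-j}k^{-13/4-j}$ on $I_k$ for $j=0,1$. By (B.4) and the mean value theorem,
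$$\Big|\sum_t\varphi(G_t)Y_t\Big|\le C\ell^{-3}\sum_kk^{-13/4}X_k+C\ell^{-4}\sum_t(k_t^*)^{-17/4}(3+\varsigma_t)^6|Y_t|.$$
The right side does not depend on $g$, and its $\mathbb Q$-mean is at most $C_Y\ell^{-2}$.

**(c)** Let $\varphi(y)=(\chi p')(\bar S-y)$, and expand $\varphi(G_t)$ to first order at $G_{t^*}$. By (B.4) and Cauchy–Schwarz, the leading term contributes at most
$$C\sum_k\frac{a_k(p)X_k}{\ell k}\le C\ell^{-2}\Big(\sum_kk^{-9/2}X_k^2\Big)^{1/2}.$$
Its $\mathbb Q$-mean is at most $C_Y\ell^{-1}$. On each arm, $(G_t-G_{t^*})Y_t$ is a fixed odd function of the block and hence is centred. The derivation of (B.4) therefore applies to the first-order term. Since $\varphi'$ obeys the bounds used in (b), this term and the remainder have bounds with $\mathbb Q$-mean at most $C_Y\ell^{-2}$. ∎

**Proof of Lemma 2.** *Step 1: a weighted inequality.* On an event where $R/\sqrt T$ is bounded above and below, we show that
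$$N(p)^2\le C\int_{\underline S}^{\bar S}p(y)^2\,\ell^{1/4}\delta(y)^{3/4}\,dy.\tag{B.5}$$
The method is the classical subharmonic argument of Plancherel and Pólya.

Put $y(\phi)=\bar S-R\sin^2(\phi/2)$ and $F(\phi)=|p(y(\phi))^4\sin^5\phi|^{1/2}$ for complex $\phi$. The expression inside the modulus is a trigonometric polynomial of degree at most $4s+5$. Thus $F$ is subharmonic, and monotonicity of integral means gives
$$\int_0^{2\pi}F(\phi+\mathrm i\psi)\,d\phi\le e^{(4s+5)|\psi|/2}\int_0^{2\pi}F(\phi)\,d\phi .$$

By symmetry, consider only the points measured from the top in the definition of $a_k(p)$. They satisfy $|(\bar S-y)/\ell-k^2|\le4k$. Hence each equals $y(\phi)$ for some $\phi$ within $C_1/s$ of $\phi_k=2\arcsin(k\sqrt{\ell/R})$. For large $T$, we have $\phi_k\le2$ and $\phi_k\asymp k/s$, and the $\phi_k$ have spacings of order $1/s$.

One of the circles around $\phi_k$ with radius $C_1/s$ or $3C_1/s$ stays at distance at least $\phi_k/2$ from zero. Apply the maximum principle on that circle, followed by the sub-mean-value inequality:
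$$(k/s)^{5/2}a_k(p)^2\le Cs^2\iint_{|\phi-\phi_k|\le4C_1/s}F .$$
These discs have bounded overlap, and $\sin^2\phi\le4\delta(y(\phi))/R$ for real $\phi$. Summing over $k$ and changing variables yields
$$\sum_k(k/s)^{5/2}a_k(p)^2\le Cs\int_0^{2\pi}F\le CsR^{-7/4}\int p^2\delta^{3/4}.$$
Since $R\asymp\ell s^2$, this proves (B.5).

The region $\delta(y)<\epsilon\ell$ contributes at most $2\epsilon^{7/4}N(p)^2$ to the integral in (B.5). For small fixed $\epsilon$, it can be absorbed into the left side.

*Step 2: local time.* Interpolate $S_t$ by independent Brownian bridges to obtain a Brownian motion $B$ on $[0,T]$, with local time $L_T(y)$. We claim that
$$\inf_{\delta(y)\ge\epsilon\ell}\ \frac{L_T(y)}{\ell^{1/4}\delta(y)^{3/4}}\tag{B.6}$$
is bounded away from zero in probability. We may replace $\delta$ by the larger distance to the ends of the Brownian range. We also rescale time to $[0,1]$, which turns $\ell$ into $s^{-2}$.

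Local time is continuous and positive on the interior of the range (Ray, 1963). Only a small fixed neighbourhood of each end therefore needs attention. We use three known facts.

1. The two arms at the maximum are, after rescaling, independent Brownian meanders, independent of the time of the maximum (Denisov, 1984).
2. The meander law is absolutely continuous with respect to that of a three-dimensional Bessel process started at zero (Imhof, 1984).
3. The total local time of this Bessel process, indexed by the level, is a squared two-dimensional Bessel process started at zero (Williams, 1974).

By the first two facts, we may replace the arms by independent Bessel processes. These are transient. On a sufficiently small neighbourhood of zero, their local times thus equal their total local times with probability arbitrarily close to one. By the third fact, the sum is distributed as $\|B_4(\cdot)\|^2$, where $B_4$ is a four-dimensional Brownian motion. Scaling gives
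$$\inf_{y\ge\epsilon s^{-2}}\frac{\|B_4(y)\|^2}{s^{-1/2}y^{3/4}}\ \overset d=\ \inf_{y\ge\epsilon}\frac{\|B_4(y)\|^2}{y^{3/4}} .$$
The right side is almost surely positive, because $B_4$ never returns to zero and eventually satisfies $\|B_4(y)\|\ge\sqrt y/\log y$ (Dvoretzky and Erdős, 1951). This proves the claim about (B.6). Step 1 and the occupation formula now give
$$N(p)^2\le O_p(1)\int_0^Tp(B(r))^2dr.$$

*Step 3: time trends.* On the unit time scale, the square-integrable functions of the form $g(B(\cdot))$ are a closed subspace of $L^2[0,1]$. Almost surely, it contains no nonconstant polynomial $\tau$. Indeed, if $\tau=g(B)$ almost everywhere, then $\tau(r)=g(y)$ for $d_rL_r(y)$-almost every $r$, at almost every level $y$. These measures have no atoms, so $\tau$ would take some value infinitely often.

A finite-dimensional subspace that meets a closed subspace only at zero makes a positive angle with it. By scaling, the law of this angle does not depend on $T$. With $z(r)=\tau(r/T)+p(B(r))$, Step 2 therefore yields
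$$\sqrt T\max|\tau|+N(p)\le O_p(1)\Big(\int_0^Tz(r)^2dr\Big)^{1/2}.\tag{B.7}$$

*Step 4: discretization.* Let $b_t=\max_{t-1\le r\le t}|B(r)-S_t|$. It is at most $|e_t|$ plus an independent bridge maximum. By conditioning on the innovations, Lemma 1(a) and (A.3) apply to its powers. With probability tending to one, (A.2) thus gives
$$|p(B(r))-p(x_t)|\le N(p)\ell^{-2}k_t^{-9/4}(b_t+|w_t|)\qquad\text{for all $t$ and }r\in[t-1,t].$$
Consequently,
$$\Big(\int_0^Tz(r)^2dr\Big)^{1/2}\le\|z\|+O_p(\ell^{-1})N(p)+CT^{-1/2}\max|\tau| .$$
Since $\ell\to\infty$, the last two terms can be absorbed into the left side of (B.7). ∎
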